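# The Effective Number of Categorical Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The categorical instrumental variable estimator (CIV) of Wiemann (2023) replaces many examiner indicators by a few estimated types. This paper asks how many instruments CIV effectively uses when examiners can be compared only within cells, such as court-by-time cells, whose number is unrestricted. With two types and normal errors, the answer is the expected number of single-type clusters in a bond percolation on the network of examiners. The upper and lower bounds agree up to a factor $1+o(1)$ in the caseloads, for networks of any shape, and they locate the threshold for oracle equivalence. With more types, a second obstruction appears. Even with large caseloads and the correct number of types, CIV is oracle-equivalent across designs if and only if the distances between the types are all different. Three equally common, evenly spaced types in two-examiner courts leave CIV with $8/(9\pi)$ of the bias of two-stage least squares. Restricting the number of distances removes this obstruction.

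## 1 Introduction

The bias of two-stage least squares (TSLS) is roughly proportional to the number of instruments. For a categorical instrument such as examiner identity, Wiemann (2023) proposes sorting the categories into $K$ types by least squares. This leaves $K-1$ instruments on paper, but the sorting uses the same data. He shows that it is asymptotically free when the optimal instrument has finite support, caseloads grow polynomially, and the controls have fixed dimension. In examiner designs, however, the controls are often categorical and numerous too. Each examiner can then be compared only with the few colleagues who served in the same court at the same time.

This paper determines how many instruments the sorting costs in such designs. Suppose first that examiners are strict or lenient. Join each pair at random, with an explicit probability that increases in their shared caseload. Theorem 1 shows that CIV has the bias of a TSLS estimator with about as many instruments as there are resulting clusters of a single type. Oracle equivalence holds when this count is below the square root of the concentration parameter, and fails when it is above. Without controls, for $G$ examiners, a leniency gap $\Delta$, and first stage error variance $\sigma^2$, the threshold is $4\sigma^2\log G/\Delta^2$ cases per examiner.

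With three or more types, the arithmetic of the support matters. Cell effects absorb levels of leniency and leave only differences. If two pairs of types are equally far apart, least squares can separate the two distances slightly and use the choice between them to fit noise in every small court. Theorem 2 shows that this leaves a fixed fraction of the TSLS bias, however large the caseloads. It also shows that a first stage restricted to the correct number of *distances* is free of the problem.

The main technical step is the lower bound in Theorem 1. Near the threshold, whole sets of examiners can be misclassified together, and the candidate sets can overlap in arbitrary ways. I interpolate between Gaussian noise and percolation, and show that the two carry nearly the same information about a random set whenever all cuts of the network are large.

*Related Literature.* The paper connects three strands of work. The first concerns many instruments and many controls. Jackknife estimators built for this case remove the bias without a support restriction (Kolesár, 2013; Chao, Swanson and Woutersen, 2023; see Goldsmith-Pinkham, Hull and Kolesár, 2025). My question is when grouping does the same, and I do not claim that it dominates them. The main theorem of Wiemann (2023), also in its December 2026 revision, assumes controls of fixed dimension.

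The second concerns fixed effects. Bonhomme and Manresa (2015) obtain oracle results for grouped panels by classifying all units correctly. Dzemski and Okui (2021) give sufficient conditions of logarithmic order that allow some misclassification. Jochmans and Weidner (2019) relate the precision of unrestricted fixed effects to network connectivity. The conditions here cover grouped effects on a network, and with two types they are also necessary.

The third concerns recovering labels from noisy pairwise comparisons. Abbe et al. (2014) and Chen, Suh and Goldsmith (2016) give cut conditions for exact recovery on general graphs. Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020) bound information by percolation. For Gaussian links of small weight, their comparison uses twice the percolation rate found here. The IV problem requires the *amount* of overfitting far below the threshold for exact recovery, which these results do not determine.

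*Outline.* Section 2 defines the estimators and the network. Section 3 states the results. Section 4 works through examples, and Section 5 concludes. Proofs are in Appendix A.

*Notation.* The design may change with the sample size $n$. Unindexed $Y,D,U,V$ are $n$-vectors, $\|\cdot\|$ is the Euclidean norm, $1_S$ is the indicator of $S$, and $a_+=\max(a,0)$. "With high probability" means with probability tending to one.

## 2 The Estimator and the Examiner Network

Case $i$ has examiner $Z_i\in\{1,\dots,G\}$ and cell $X_i$, both treated as fixed. Every examiner has at least one case. The model is
$$
Y_i=D_i\tau_0+\beta_0(X_i)+U_i,\qquad D_i=m_0(Z_i)+\pi_0(X_i)+V_i,
$$
with unrestricted cell effects $\beta_0$ and $\pi_0$.

**Assumption 1.** The pairs $(U_i,V_i)$ are independent. For fixed $\sigma,\sigma_U>0$ and all $a\in\mathbb R$, $\mathrm Ee^{aV_i}\le e^{a^2\sigma^2/2}$ and $\mathrm Ee^{aU_i}\le e^{a^2\sigma_U^2/2}$.

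A binary treatment is covered with $\sigma^2=1/4$. The *normal model* is the special case of i.i.d. bivariate normal errors with variances $\sigma_U^2,\sigma^2$ and covariance $\sigma_{UV}$, where $|\sigma_{UV}|<\sigma\sigma_U$.

**Assumption 2.** The optimal instrument $m_0$ is bounded uniformly in $n$ and takes a fixed number $K_0\ge2$ of values, called types.

Let $\mathcal D=\{m_0(g)-m_0(h):g,h\le G\}$. Its positive elements are the *distances* of $m_0$, and $Q_0$ is their number. Let $\Delta$ be the smallest gap between two elements of $\mathcal D$. With two types, $\Delta$ is the difference in leniency.

Let $\mathbf Z$ be the matrix of examiner indicators, and let $M$ subtract cell means. If examiner $g$ hears $n_{gx}$ of the $n_x$ cases in cell $x$, then
$$
\|m\|_w^2\equiv\|M\mathbf Zm\|^2=\sum_{g<h}w_{gh}\big(m(g)-m(h)\big)^2,\qquad w_{gh}=\sum_x\frac{n_{gx}n_{hx}}{n_x}.
$$
Pairs with $w_{gh}>0$ are the *links* of the examiner network, which need not be connected. Define the normalized weights and cuts
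$$
\omega_{gh}=\frac{\Delta^2w_{gh}}{8\sigma^2},\qquad c(S)=\sum_{g\in S,\,h\notin S}\omega_{gh}.
$$

**Assumption 3.**

(a) $\lambda_n\equiv\min\{c(S):c(S)>0\}\to\infty$.

(b) For each distance of $m_0$, the links whose endpoints differ by that distance have total normalized weight at least $\underline\omega_n$, where $\underline\omega_n/G\to\infty$.

Part (a) extends the requirement of growing caseloads from single examiners to sets, and allows any rate. Part (b) is a "moderately many instruments" condition. It implies $G=o(r_n)$, where $r_n=\|m_0\|_w^2$ measures first stage strength.

Write $\mathrm{RSS}(m)=\|M(D-\mathbf Zm)\|^2$. The $K$-Conditional-Means ($K$CMeans) estimator $\hat m$ minimizes RSS over functions with at most $K$ values, and CIV is
$$
\hat\tau=\frac{\hat m^\top\mathbf Z^\top MY}{\hat m^\top\mathbf Z^\top MD}.
$$
With one cell this is Wiemann's estimator. With several, it fits types and cell effects jointly, whereas he removes the controls in a first step. Section 4 shows that the first step can fail when cells are numerous. The *distance-restricted* estimator instead minimizes RSS over functions with at most $Q$ distances. All results allow an optimization error of order $O_p(1)$.

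For $K=2$ this accuracy is attainable in polynomial time. Write $m=ax$ with $x\in\{0,1\}^G$ and $a>0$, and put $b=\mathbf Z^\top MD$. For fixed $a$, minimizing $a\sum_{g<h}w_{gh}|x_g-x_h|-2b^\top x$ is a minimum cut problem (Greig, Porteous and Seheult, 1989). Nonzero values of $\|x\|_w^2$ lie in $[1/2,n/4]$, so the optimal $a$ lies in $[4\bar b/n,2n\bar b]$, where $\bar b=\max_g|b_g|$. A geometric grid with ratio $1+1/n$ has $O(n\log n)$ points and loses at most $\|MD\|^2/n^2$.

Let $\tilde\tau$ be the oracle estimator that uses $m_0$ in place of $\hat m$. Call $\hat\tau$ *oracle-equivalent* if $\sqrt{r_n}(\hat\tau-\tilde\tau)\to_p0$. Define the *effective number of instruments* as
$$
B_n=(\hat m-m_0)^\top\mathbf Z^\top MV/\sigma^2 .
$$
In the normal model, its mean is the degrees of freedom of the first stage (Efron, 2004), and Lemma 1 gives
$$
\hat\tau-\tilde\tau=(1+o_p(1))\frac{\sigma_{UV}B_n}{r_n}+o_p(r_n^{-1/2}).\tag{1}
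$$
The same expansion holds for TSLS, where $B_n$ is chi-squared with as many degrees of freedom as there are excluded instruments.

## 3 Asymptotic Theory

For $t>0$, open each link independently with probability $1-e^{-t\omega_{gh}}$. *Clusters* are the connected components formed by open links, including isolated examiners. The word *component* is reserved for the full network. Define
$$
N_n(t)=\mathrm E[\#\text{ single-type clusters}]-\#\text{ single-type components},
$$
$$
\mathcal C_n(t)=\mathrm E[\#\text{ clusters}]-\#\text{ components}.
$$
Changing $t$ has the same effect as scaling every caseload by $t$. Theorem 1 places $B_n$ between the values of $N_n$ on either side of $t=1$.

**Theorem 1.** *Let Assumptions 1–3 hold with $K=K_0=2$.*

*(a) For every fixed $t<1$,*
$$
B_n=O_p(1)+o_p(N_n(t)).
$$
*If $N_n(t)=O(\sqrt{r_n})$ for some such $t$, then CIV is oracle-equivalent.*

*(b) In the normal model, for every fixed $t>1$ with $N_n(t)\ge1$,*
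$$
B_n/N_n(t)\to_p\infty .
$$
*If also $\sigma_{UV}\ne0$ and $\liminf N_n(t)/\sqrt{r_n}>0$, then $\sqrt{r_n}\,|\hat\tau-\tau_0|\to_p\infty$.*

*Proof.* See Appendices A.2 and A.3.

For general $K_0$, say that the support has *distinct distances* if $Q_0=\binom{K_0}{2}$. Such sets are known as Sidon sets or Golomb rulers.

The negative result uses the *paired design*. It has $J\to\infty$ courts, each a single cell with two examiners of its own, who hear $T\to\infty$ cases each. The support of $m_0$ is fixed, and every pair of unequal types occurs in a positive limiting share of courts. Assumption 3 holds. In the normal model, TSLS has $B_n/J\to_p1$.

**Theorem 2.** *Let Assumptions 1–3 hold.*

*(a) Let $\hat m$ be the distance-restricted estimator with $Q=Q_0$. If the support has distinct distances, $\hat m$ may also be $K$CMeans with $K=K_0$. For every fixed $t<1$,*
$$
B_n=O_p(1)+o_p(\mathcal C_n(t)).
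$$
*If $\mathcal C_n(t)=O(\sqrt{r_n})$ for some such $t$, then $\hat\tau$ is oracle-equivalent.*

*(b) Consider the paired design in the normal model, and let $\hat m$ be $K$CMeans with $K=K_0$. If some distance is repeated, there is a constant $b_0>0$ such that $B_n\ge b_0J$ with high probability. For three evenly spaced types,*
$$
B_n/J\to_p2p/\pi,
$$
*where $p$ is the limiting share of courts with adjacent types.*

*Proof.* See Appendices A.2 and A.4.

If three equally common types are paired at random, then $p=4/9$. CIV then retains $8/(9\pi)\approx28\%$ of the TSLS bias, although $K$ is correct and the types are well separated.

**Corollary 1.** *Fix the support of $m_0$, and take the normal model with $\sigma_{UV}\neq0$. Consider all sequences of designs that satisfy Assumption 3 and $\lambda_n/\log n\to\infty$. CIV with $K=K_0$ is oracle-equivalent along all of them if and only if the support has distinct distances. The distance-restricted estimator with $Q=Q_0$ is oracle-equivalent along all of them for every support.*

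*Proof.* Lemma 2 gives $\mathcal C_n(t)\le Ge^{-t\lambda_n/2}\to0$, so Theorem 2(a) proves the positive statements. For the converse, take the paired design with $T=\lceil\sqrt J\rceil$. Then $r_n\asymp JT$, so $B_n/\sqrt{r_n}\to_p\infty$ by Theorem 2(b). Apply (1). ∎

The number $Q_0$ need not be known. Add to RSS a penalty $\rho_n$ per distance, with $G\ll\rho_n\ll\underline\omega_n$. By (2) below, no function improves on $\mathrm{RSS}(m_0)$ by more than $O_p(G)$. A function with too few distances misses some true distance by at least $\Delta/2$, so its RSS exceeds $\mathrm{RSS}(m_0)$ by at least $(2-o_p(1))\sigma^2\underline\omega_n$. The penalized estimator therefore selects $Q_0$ with high probability.

## 4 Examples

Take two types with a fixed gap, and put $\kappa=T\Delta^2/(8\sigma^2)$ for a caseload $T$. In the *rotation design*, cell $g<G$ contains $T/2$ cases from each of examiners $g$ and $g+1$.

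Table 1 gives the critical caseload $T^*$ for four designs, in the normal model with $\sigma_{UV}\ne0$. CIV is oracle-equivalent if $T/T^*$ has a limit above one. It is not root-$n$ consistent if the limit is in $(0,1)$.

**Table 1: Critical Caseloads**

| Design | $N_n(t)$ | $T^*$ in units of $\sigma^2\log G/\Delta^2$ |
|---|---|---|
| One cell, equal type shares | $Ge^{-(1+o(1))t\kappa}$ | 4 |
| Paired | $\asymp Ge^{-t\kappa/2}$ | 8 |
| Rotation, alternating types | $(G-2)e^{-t\kappa/2}+2e^{-t\kappa/4}$ | 8 |
| Rotation, first half of one type, second half alternating | $\asymp Ge^{-t\kappa/4}$ | 16 |

The last two rows have the same network and caseloads. Their thresholds differ because a long run of similar examiners can be misclassified as a block.

The rotation design also shows why joint fitting is needed. With cell indicators as controls, the two-step version of CIV applies weighted $K$-means to the unrestricted two-way fixed effects estimates $\tilde m$. For $K=2$, its instrument is therefore $1\{\tilde m(g)>\hat z\}$ for a cutoff $\hat z$.

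**Proposition 1.** *Take the normal model and the rotation design with alternating types, and let $\log G\ll T\ll G$. Any nonconstant instrument $1\{\tilde m(g)>\hat z\}$, with $\hat z$ a function of $D$, gives $\sqrt n\,|\hat\tau-\tau_0|\to_p\infty$. The jointly fitted CIV is oracle-equivalent.*

*Proof.* See Appendix A.5.

The condition $T\ll G$ is equivalent to $G\gg\sqrt n$, the range in which TSLS needs replacing.

## 5 Conclusion

The cost of grouping examiners depends on who is compared with whom. With two types, a percolation count determines it. With more types and many courts, the first stage must get the number of distances right, and the correct number of types does not ensure this.

The lower bounds use normal errors and do not resolve the boundary $t=1$. For three or more types, I have not obtained a matching lower bound on every network or a polynomial-time algorithm.

## Appendix A: Proofs

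I first establish the IV expansion and a bound on cluster counts. These give the upper bounds. I then prove the two lower bounds and verify the examples.

**Notation.** Orient each link $e=(g,h)$ and write $\nabla_em=m(g)-m(h)$. Put $d=\hat m-m_0$, $\xi=\mathbf Z^\top MV$, $\zeta=\mathbf Z^\top MU$ and $\lambda=\lambda_n$. Let $P$ project onto the columns of $M\mathbf Z$, so that $\|PV\|^2=O_p(G)$. For any function $f$ on examiners,
$$
\mathrm{RSS}(m_0)-\mathrm{RSS}(m_0+f)=2f^\top\xi-\|f\|_w^2\le2\|f\|_w\|PV\|-\|f\|_w^2.\tag{2}
$$
Call the left side the *gain* of $m_0+f$. By (2), $2\sigma^2B_n$ is at least the gain of any feasible function, less $O_p(1)$.

### A.1 Preliminaries

**Lemma 1.** *Let $\hat m$ be a function of $D$ with $\mathrm{RSS}(\hat m)\le\mathrm{RSS}(m_0)+O_p(1)$. Then $\|d\|_w^2=O_p(G)$ and*
$$
\hat\tau-\tilde\tau=(1+o_p(1))\,d^\top\zeta/r_n+o_p(r_n^{-1/2}).
$$
*In the normal model, (1) holds.*

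*Proof.* The first claim follows from (2). Since $G=o(r_n)$, the denominators of $\hat\tau$ and $\tilde\tau$ are both $r_n(1+o_p(1))$. Also $m_0^\top\zeta=O_p(\sqrt{r_n})$, which gives the expansion.

In the normal model, $U=(\sigma_{UV}/\sigma^2)V+U^\perp$ with $U^\perp$ independent of $V$. Conditioning on $V$ gives $d^\top\zeta=\sigma_{UV}B_n+O_p(\sqrt G)$. ∎

Let $A$ be a set of examiners that contains no entire component. Then $c(S)\ge\lambda$ for all nonempty $S\subset A$. Merge the examiners outside $A$ into one vertex $o$.

Let link $e$ open at an independent exponential time with rate $\omega_e$. Let $C_t$ count the clusters contained in $A$ at time $t$, and put $\nu_A(t)=\mathrm EC_t$. A set $S\subset A$ is a union of clusters with probability $e^{-tc(S)}$, so
$$
\sum_{S\subset A}e^{-tc(S)}=\mathrm E\,2^{C_t}.\tag{3}
$$
This is the Fortuin–Kasteleyn identity. The next proof combines a contraction argument, as in Karger (1999), with the random-cluster comparison inequality (see Grimmett, 2006).

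**Lemma 2.** *We have $\nu_A(t)\le|A|e^{-t\lambda/2}$. For fixed $q>1$ and $0<t<t'$, and all sufficiently large $\lambda$,*
$$
\log\mathrm Eq^{C_{t'}}\le(q-1)e^{-\lambda(t'-t)/4}\,\nu_A(t).
$$

*Proof.* When $C_s=k$, the links between distinct clusters have total weight at least $k\lambda/2$. Opening any of them lowers $C_s$ by one. This gives the first claim.

It also shows that $h(s)^{C_s}$ is a supermartingale for $h(s)=1+(q-1)e^{-\lambda(t'-s)/2}$, because $h'=\lambda(h-1)/2$. Take $s=(t+t')/2$ and write $h=h(s)$. Then
$$
\log\mathrm Eq^{C_{t'}}\le\log\mathrm Eh^{C_s}\le(\log h)\,\mathrm E'C_s,
$$
where $\mathrm E'$ refers to the law tilted by $h^{C_s}$. The second step uses convexity of the cumulant generating function.

Under the tilted law, the odds that $e$ is open, given all other links, are at least $(e^{s\omega_e}-1)/h\ge e^{s\omega_e/h}-1$. The tilted law thus dominates percolation at time $s/h$, which exceeds $t$ for large $\lambda$. Hence $\mathrm E'C_s\le\nu_A(t)$. Finally, $\log h\le h-1$. ∎

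### A.2 Upper Bounds

In Theorems 1(a) and 2(a), $\hat m$ has at most $Q_0$ distances and satisfies the hypothesis of Lemma 1. Thus $\sum_e\omega_e(\nabla_ed/\Delta)^2=O_p(G)$. By Assumption 3(b), each true distance is carried by a link with $|\nabla_ed|=o_p(\Delta)$. With high probability, $\hat m$ therefore has exactly $Q_0$ distances, each within $o_p(\Delta)$ of its true counterpart.

Call $m$ *regular* if it has $Q_0$ distances, one within $\Delta/4$ of each true distance. Its *pattern* $\chi=(\chi_e)$ rounds each $\nabla_em$ to the nearest element of $\mathcal D$. Define
$$
W(\chi)=\sum_e\omega_e\frac{(\chi_e-\nabla_em_0)^2}{\Delta^2},\qquad\Phi(t)=\log\sum_\chi e^{-tW(\chi)},
$$
where the sum runs over patterns of regular functions.

**Lemma 3.** *For fixed $t'<1$, $|d^\top\xi|+|d^\top\zeta|=O_p(1+\Phi(t'))$.*

*Proof.* A regular $m$ with pattern $\chi$ satisfies $\nabla_em=f(\chi_e)$ for an odd function $f$ on $\mathcal D$. So $M\mathbf Z(m-m_0)$ lies in a subspace of dimension at most $Q_0+1$ that depends only on $\chi$. Let $\Pi_\chi$ project onto it, and put $R_\chi=\|\Pi_\chi V\|/\sigma$.

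Fix $s\in(t',1)$. With $\gamma$ an independent standard normal vector, Assumption 1 gives
$$
\mathrm Ee^{sR_\chi^2/2}=\mathrm Ee^{\sqrt s\,\gamma^\top\Pi_\chi V/\sigma}\le\mathrm Ee^{s\|\Pi_\chi\gamma\|^2/2}\le(1-s)^{-(Q_0+1)/2}.
$$
Let $\Gamma=\max_\chi\{sR_\chi^2/2-t'W(\chi)\}$. The true pattern has $W=0$, so $\Gamma\ge0$. Jensen's inequality gives $\mathrm E\Gamma\le\Phi(t')+O(1)$.

Let $\hat\chi$ be the pattern of $\hat m$, and write $R=R_{\hat\chi}$ and $\ell=\|d\|_w/\sigma$. The identity in (2) gives $\ell\le2R+O_p(1)$. Rounding errors are $o_p(\Delta)$, while nonzero values of $|\hat\chi_e-\nabla_em_0|$ are at least $\Delta$. Hence $8W(\hat\chi)\le(1+o_p(1))\ell^2$.

For any fixed $\epsilon>0$, with high probability,
$$
sR^2/2\le\Gamma+t'W(\hat\chi)\le\Gamma+t'(1+\epsilon)R^2/2+O_p(1).
$$
Choose $\epsilon$ with $t'(1+\epsilon)<s$. Then $R^2$, $\ell^2$ and $W(\hat\chi)$ are all $O_p(1+\Phi(t'))$. Defining $\Gamma$ with $U/\sigma_U$ in place of $V/\sigma$ now gives the same bound for $\|\Pi_{\hat\chi}U\|^2$. Cauchy–Schwarz completes the proof. ∎

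Fix $t<t'<1$. By Lemmas 1 and 3, it remains to bound $\Phi(t')$.

*Proof of Theorem 1(a).* Write $m_0=\Delta x_0$ up to a constant, with $x_0$ binary. Choose a root in each single-type component. For $k=0,1$, let $A_k$ consist of the type-$k$ examiners in mixed components, together with the non-roots of all single-type components. Then
$$
\max_k\nu_{A_k}(t)\le N_n(t)\le\nu_{A_0}(t)+\nu_{A_1}(t).\tag{4}
$$

Each pattern is $\Delta\nabla x$ for a binary $x$. Up to a constant on each component, $x-x_0=1_{S_0}-1_{S_1}$ for disjoint sets $S_k\subset A_k$. These sets determine $\chi$, and disjointness gives $W(\chi)\ge c(S_0)+c(S_1)$. By (3), (4) and Lemma 2, $\Phi(t')=o(N_n(t))$. ∎

*Proof of Theorem 2(a).* A regular function has at most $Q_0+1$ values. Record the rounded differences between its ordered values in a table. The number of possible tables is bounded in terms of $Q_0$, and supports with the same table generate the same patterns. It therefore suffices to sum over the patterns of functions $m$ with values in one fixed support. Rounding is one-to-one on the differences of that support.

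A link with $\chi_e\ne\nabla_em_0$ contributes at least $\omega_e$ to $W(\chi)$. So $e^{-t'W(\chi)}$ is at most the probability that $\chi$ is correct on every link open at time $t'$.

Being correct on open links fixes $\nabla m$ there, so one value determines $m$ on each cluster. A component that forms a single cluster thus admits at most one pattern. A component split into $j\ge2$ clusters admits at most $(Q_0+1)^j\le(Q_0+1)^{2(j-1)}$.

Let $A$ omit one examiner from each component, so that $\nu_A=\mathcal C_n$. Lemma 2 with $q=(Q_0+1)^2$ gives $\Phi(t')=O(1)+o(\mathcal C_n(t))$. ∎

### A.3 Lower Bound for Two Types

For $S\subset A$, put $v_e=\nabla_e1_S$ and $a(S)=(\sqrt{\omega_e}\,v_e)_e$, so that $\|a(S)\|^2=c(S)$. The next lemma says that a large weight of uncertain links forces strong correlations among them.

**Lemma 4.** *Let $S\subset A$ be random, $p_e=\Pr(v_e\ne0)$ and $\Sigma=\mathrm{Cov}(a(S))$. For every $\delta>0$,*
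$$
\sum_e\omega_e\big(p_e(1-p_e)-4\delta\big)_+\le2\left(\frac{\operatorname{tr}(\Sigma^2)\sum_e\omega_ep_e}{\lambda\delta}\right)^{1/2}.
$$

*Proof.* Use the pseudometric $\rho(g,h)=\Pr(1_S(g)\ne1_S(h))$. Choose a maximal set $\{o,z_1,\dots,z_k\}$ with pairwise distances above $\delta$.

The functions $f_j=(\delta/2-\rho(\cdot,z_j))_+$ have disjoint supports and satisfy $|\nabla_ef_j|\le p_e$. For $0<y<\delta/2$, the set $\{f_j>y\}$ is a nonempty subset of $A$. Therefore
$$
\frac{k\lambda\delta}2\le\sum_j\int_0^{\delta/2}c(\{f_j>y\})\,dy=\sum_e\omega_e\sum_j|\nabla_ef_j|\le2\sum_e\omega_ep_e .
$$

Let $\Pi$ project $L^2$ onto the span of the $k$ centered variables $1_S(z_j)$. By maximality, every centered $1_S(g)$ is within $\sqrt\delta$ of this span. With $\tilde v_e=v_e-\mathrm Ev_e$, it follows that
$$
p_e(1-p_e)\le\mathrm{Var}(v_e)\le\|\Pi\tilde v_e\|_{L^2}^2+4\delta .
$$
The operator $\sum_e\omega_e\tilde v_e\otimes\tilde v_e$ has the same nonzero eigenvalues as $\Sigma$. Hence $\sum_e\omega_e\|\Pi\tilde v_e\|_{L^2}^2\le(k\operatorname{tr}\Sigma^2)^{1/2}$. Insert the bound on $k$. ∎

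I also use two published identities. Let $a$ be a random vector with finitely many values, and observe $y=\sqrt{2u}\,a+\varepsilon$ with independent standard normal $\varepsilon$. With $I$ denoting mutual information and $\Sigma=\mathrm{Cov}(a\mid y)$,
$$
\frac{d}{du}I(a;y)=\mathrm E\operatorname{tr}\Sigma,\qquad\frac{d}{du}\mathrm E\operatorname{tr}\Sigma=-2\,\mathrm E\operatorname{tr}\Sigma^2.\tag{5}
$$
See Guo, Shamai and Verdú (2005) and Payaró and Palomar (2009). Using the second identity to control correlations follows Eldan (2020). The last step below uses the concentration device of Frieze (1990).

**Lemma 5.** *Fix $t>0$ and $0<\theta<\sqrt{2t}$. Suppose that $\lambda\to\infty$ and $\nu_A(t)\ge1/2$. Let $\eta(S)=a(S)^\top\varepsilon$ with $\varepsilon$ standard normal. With high probability, some $S\subset A$ satisfies*
$$
c(S)\ge\lambda\nu_A(t)/8\qquad\text{and}\qquad\eta(S)\ge\theta c(S).
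$$

*Proof.* **Step 1: An auxiliary experiment.** Draw $S\subset A$ from $\mu_r(S)\propto e^{-rc(S)}$, and write $\bar c(r)=\mathrm E_{\mu_r}c(S)$. Given $S$, make two independent observations:

- percolation at time $s$, with the links leaving $S$ held closed;
- the vector $y=\sqrt{2u}\,a(S)+\varepsilon$.

Call their joint marginal law the *planted* law, and their law given $S=\emptyset$ the *null* law. Let $\mathrm{KL}(s,u)$ be the Kullback–Leibler divergence of the planted law from the null.

At $(s,u)=(r,0)$, the likelihood ratio is $2^{C_r}/\mathrm E2^{C_r}$ by (3). Given the observation, $S$ is a uniformly random union of the clusters in $A$. This is the Edwards–Sokal coupling (see Grimmett, 2006).

Each link between distinct clusters is then cut with probability $1/2$, and these links weigh at least $\lambda C_r/2$. Thus $\bar c(r)\ge\lambda\,\mathrm E_{\rm planted}C_r/4$. Tilting by $2^{C_r}$ raises the mean of $C_r$, and the log likelihood ratio is at most $C_r$. Consequently,
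$$
\bar c(r)\ge\lambda\nu_A(r)/4,\qquad\mathrm{KL}(r,0)\le4\bar c(r)/\lambda.\tag{6}
$$

**Step 2: Choice of $r$.** Fix $\theta^2/2<t_1<t_2<t$. The derivative of $1/\bar c(r)$ is $\mathrm{Var}_{\mu_r}(c(S))/\bar c(r)^2$. By the mean value theorem, this ratio is at most $1/((t-t_2)\bar c(t))$ for some $r\in[t_2,t]$. Use this $r$ from now on, and write $\bar c=\bar c(r)$. Then
$$
\bar c\ge\bar c(t)\ge\lambda\nu_A(t)/4\to\infty,\qquad\mu_r\big(c(S)\ge\bar c/2\big)\to1.\tag{7}
$$

**Step 3: Interpolation.** I show that $\mathrm{KL}(0,t_1)=o(\bar c)$. Let $p_e$ and $\Sigma$ be the quantities in Lemma 4 for the posterior law of $S$. Expectations in this step refer to the planted law, so $\mathrm E\sum_e\omega_ep_e=\bar c$.

Given $S$, the divergence from the null is $(s+u)c(S)$. Hence $\mathrm{KL}(s,u)=(s+u)\bar c-I(S;\text{observations})$. Applying (5) conditionally on the percolation gives, for every $s$,
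$$
\partial_u\mathrm{KL}=\bar c-\mathrm E\operatorname{tr}\Sigma\le\sum_e\omega_e\mathrm Ep_e^2,\qquad\int_0^\infty\mathrm E\operatorname{tr}\Sigma^2\,du\le\bar c/2.\tag{8}
$$

As $s$ increases under the null, the likelihood ratio $\Lambda$ jumps to $\Lambda(1-p_e)$ at rate $\omega_e$. Between jumps it has drift $\Lambda\sum_e\omega_ep_e$. Applying this generator to $\Lambda\log\Lambda$ gives
$$
\partial_s\mathrm{KL}=\sum_e\omega_e\mathrm E\phi(p_e),\qquad\phi(p)=p+(1-p)\log(1-p)=\sum_{k\ge2}\frac{p^k}{k(k-1)}.
$$
Both partial derivatives are continuous and nonnegative.

Put $\psi(p)=p^2-\phi(p)\in[0,1]$. For $z\in[t_1,t_2]$, integration along $s+u=z$ and monotonicity give
$$
\mathrm{KL}(0,t_1)\le\mathrm{KL}(r,0)+\int_0^z\sum_e\omega_e\mathrm E\psi(p_e)\Big|_{(z-u,u)}du .
$$
Averaging over $z$ and using (6),
$$
\mathrm{KL}(0,t_1)\le\frac{4\bar c}\lambda+\frac1{t_2-t_1}\int_0^t\!\!\int_0^t\sum_e\omega_e\mathrm E\psi(p_e)\,du\,ds.\tag{9}
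$$

The ratio $\psi(p)/p$ tends to zero as $p\to0$ and as $p\to1$. Given $\epsilon>0$, choose $\delta$ such that $\psi(p)\le\epsilon p$ whenever $p(1-p)\le5\delta$. Then, for all $p$,
$$
\psi(p)\le\epsilon p+\delta^{-1}\big(p(1-p)-4\delta\big)_+ .
$$
By Lemma 4, Cauchy–Schwarz and (8), the double integral in (9) is at most
$$
\bar c\left(\epsilon t^2+\sqrt2\,t^{3/2}\delta^{-3/2}\lambda^{-1/2}\right).
$$
Letting $\lambda\to\infty$ and then $\epsilon\to0$ proves the claim.

**Step 4: Return to the null.** Fix $\theta<\theta_1<\sqrt{2t_1}$, and define
$$
H(y)=\max_{S:\,c(S)\ge\bar c/2}\frac{a(S)^\top y}{c(S)}.
$$
Under the planted law at $(0,t_1)$, given $S$, the ratio at $S$ is $N(\sqrt{2t_1},1/c(S))$. By (7), the event $\mathcal E=\{H\ge\theta_1\}$ has planted probability tending to one. Data processing gives
$$
\mathrm{KL}(0,t_1)\ge\Pr\nolimits_{\rm planted}(\mathcal E)\log\frac1{\Pr_{\rm null}(\mathcal E)}-\log2,
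$$
so $\Pr_{\rm null}(\mathcal E)\ge e^{-o(\bar c)}$.

The function $H$ is Lipschitz with constant $(2/\bar c)^{1/2}$. By Gaussian concentration, each tail of $H(\varepsilon)-\mathrm EH(\varepsilon)$ beyond $x$ has probability at most $e^{-x^2\bar c/4}$. The upper tail forces $\mathrm EH(\varepsilon)\ge\theta_1-o(1)$. The lower tail then gives $H(\varepsilon)\ge\theta$ with high probability. Together with (7), this proves the lemma. ∎

*Proof of Theorem 1(b).* By (4), some $k\in\{0,1\}$ has $\nu_{A_k}(t)\ge N_n(t)/2$. For every $S\subset A_k$, the function $m_0+(-1)^k\Delta1_S$ is feasible up to constants on components, which do not affect RSS.

The process $\eta(S)=(-1)^k\Delta1_S^\top\xi/(\sqrt8\sigma^2)$ has the law in Lemma 5. By (2), the gain of this function is
$$
4\sqrt2\,\sigma^2\big(\eta(S)-\sqrt2\,c(S)\big).
$$
Apply Lemma 5 with $\sqrt2<\theta<\sqrt{2t}$. With high probability, $B_n$ exceeds a positive constant times $\lambda N_n(t)$. The claim about $\hat\tau$ follows from (1). ∎

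### A.4 Repeated Distances

*Proof of Theorem 2(b).* Orient each court so that its true contrast is nonnegative. In units of $\sigma\sqrt{2/T}$, let $\varepsilon_j$ be the noise in court $j$'s observed contrast, and $u_j$ the error in a fitted contrast. The $\varepsilon_j$ are i.i.d. standard normal. The gain is $\sigma^2\sum_j(2u_j\varepsilon_j-u_j^2)$, and at the estimator $B_n=\sum_ju_j\varepsilon_j$.

Suppose that two different pairs of support points have the same distance, which occurs in a limiting share $p>0$ of courts. The largest point involved belongs to only one pair. Move it up by $h$ units.

Each of these courts can use either pair, so it can choose $u_j\in\{0,h\}$ and contribute at least $2h(\varepsilon_j)_+-h^2$. Give all other courts their true labels, so that their contributions have mean at least $-h^2$. With $h=p/\sqrt{2\pi}$, the gain is at least $\sigma^2J(p^2/(2\pi)-o_p(1))$. This proves the first claim.

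Now take the support $\{0,\Delta,2\Delta\}$ and put $\beta=2p/\pi$. Move the middle point by $h=\sqrt{2/\pi}$ units. Courts with contrast $\Delta$ can choose $u_j=h\operatorname{sign}(\varepsilon_j)$, and all others can keep $u_j=0$. The estimator therefore satisfies
$$
2B_n-\|u\|^2\ge\beta J-o_p(J).\tag{10}
$$

By Lemma 1, $\|u\|^2=O_p(J)$, so two of the three fitted distances converge to $\Delta$ and $2\Delta$. The largest fitted distance is the sum of the other two. The triple is thus within $o_p(1)$ of $(\Delta,\Delta,2\Delta)$ or $(\Delta,2\Delta,3\Delta)$.

Only $O_p(J/T)=o_p(J)$ courts have a contrast error above $\Delta/2$. By uniform integrability of $\varepsilon_j^2$ and Cauchy–Schwarz, they contribute $o_p(J)$ to $B_n$. On the remaining courts, $u_j$ is zero at contrast $0$, is constant at contrast $2\Delta$, and takes at most two values at contrast $\Delta$.

In each of the last two classes, the empirical law of the remaining $\varepsilon_j$ converges to $N(0,1)$ in quadratic Wasserstein distance. Optimal quantization error is continuous in that distance. The best constant approximation to $N(0,1)$ explains none of its second moment, and the best two-point approximation explains $2/\pi$ (Cox, 1957). Cauchy–Schwarz now gives
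$$
B_n\le\|u\|\sqrt{\beta J}+o_p(J).
$$
Combined with (10), this yields $(\|u\|-\sqrt{\beta J})^2=o_p(J)$, and hence $B_n/J\to_p\beta$. ∎

### A.5 Examples

*Table 1.* With one cell, $\omega_{gh}=\kappa/G$. Isolated examiners give $N_n(t)\ge Ge^{-t\kappa}$. A single-type cluster has size $j\le G/2$, contains an open spanning tree, and has a closed boundary. By Cayley's formula,
$$
N_n(t)\le G\sum_{j\le G/2}e^j(t\kappa)^{j-1}e^{-t\kappa j(1-j/G)}=Ge^{-(1+o(1))t\kappa}.
$$

In the paired design $\omega=\kappa/2$, and each closed link adds one or two to the count. In the rotation design $\omega=\kappa/4$. With alternating types, the single-type clusters are the isolated examiners. In the last row, each closed link in the first half ends a single-type cluster, and the total count is at most twice the number of closed links.

In all rows $r_n\asymp GT$. Thus $\sqrt{r_n}=G^{1/2+o(1)}$ when $T\asymp\log G$, and Theorem 1 gives the thresholds.

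*Proof of Proposition 1.* Up to a constant, $\tilde m=m_0+\varphi$, where $\varphi$ is a random walk with $N(0,4\sigma^2/T)$ steps. With high probability, all steps are at most $\Delta$ in absolute value. Work on this event.

Let $x$ be the instrument, and let $F$ count the indices $g$ with $x_g\ne x_{g+1}$. Each such index has $|\tilde m(g)-\hat z|\le2\Delta$, so
$$
F^2\le\#\{(g,h):|\varphi_g-\varphi_h|\le5\Delta\}.
$$
The right side has expectation $O\big(G+\sum_{g\ne h}\sqrt{T/|g-h|}\big)=O(G^{3/2}T^{1/2})=o(G^2)$. Hence $\|x\|_w^2=FT/4=o_p(n)$.

The IV denominator is $\sum_ew_e\nabla_ex\,\nabla_e\tilde m$, which lies in $(0,2\Delta\|x\|_w^2]$. Given $V$, the estimator is therefore normal with variance at least $\mathrm{Var}(U_i^\perp)/(4\Delta^2\|x\|_w^2)$. Since $n$ times this variance diverges in probability, the first claim follows. The second follows from Theorem 1(a), because $N_n(t)\to0$. ∎
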